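# Scale-free Non-collaborative Synchronization by Non-identical Linear Time-invariant Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical multi-input multi-output linear agents, in continuous or discrete time, that measure only relative outputs and exchange no other information. Each agent has a distinct integer label, and its incoming weights obey known local bounds. Its linear time-invariant protocol may depend on the label, but not on the graph or the number of agents.

We show that one sequence of such protocols synchronizes every such network with a directed spanning tree if and only if the agents are stabilizable, detectable and at most weakly unstable. Neutral stability, minimum phase and relative degree one are not needed. For agents that are not asymptotically stable, we determine the worst-case convergence rate up to a constant factor in its logarithm. For single-input agents that are not neutrally stable, we show that neither the dependence on labels nor the local bounds can be removed. The necessary conditions apply to protocols of unbounded order and gain.

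## 1 Introduction

A protocol for a multi-agent system (MAS) is *scale-free* if its design uses neither the number of agents nor the Laplacian spectrum. It is *non-collaborative* if its only input is the relative measurement
$$\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j).$$

Either property alone can be obtained for all stabilizable, detectable and at most weakly unstable agents. Non-collaborative low-gain protocols exist when spectral bounds are known [2, 3, 4]. Scale-free protocols exist when neighbors exchange protocol states [5, 6]. Serial consensus for integrator chains also uses extra signaling [7].

Obtaining both properties is harder. Liu, Saberi and Stoorvogel [1] give linear time-invariant (LTI) designs for neutrally stable agents. In continuous time their agents must also be minimum phase with relative degree one. They show that nearly the same conditions are necessary for single-input single-output agents. The recent adaptive non-collaborative design in [8] keeps the assumptions on zeros and relative degree.

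Bounds on the weights do not remove the difficulty. Tegling, Bamieh and Sandberg [9] show that relative state feedback with common fixed gains fails for double integrators on large directed rings. For longer integrator chains it fails whenever the algebraic connectivity tends to zero. They call this *scale fragility*.

In these impossibility results all agents run the same protocol. But a growing network only needs its installed agents never to be retuned. An agent added later can be given a different protocol. We therefore let the protocol depend on a label, such as a serial number, and assume local bounds on the weights (Definition 1). Our results are the following.

1. Scale-free non-collaborative LTI synchronization is then possible **exactly** for stabilizable, detectable and at most weakly unstable agents (Theorems 1 and 3). This is the class covered by the collaborative designs above.
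2. Suppose that $A$ is not stable and that each agent has at most $q$ neighbors, where $2\le q\le\infty$. Our design has worst-case rate at least $\min(q,N)^{-CN}$. Every solution has worst-case rate at most $\min(q,N)^{-cN}$ for large $N$, with $c>0$ depending on the solution.
3. For single-input agents that are not neutrally stable, every solution must make the individual agents slower and slower, exponentially so along a subsequence of labels. Without local bounds on the weights there is no solution (Theorem 2).

Several ingredients come from earlier work. The observer structure and low-gain feedback follow [1, 2, 10]. Closing loops successively on separated time scales goes back to Fisher and Fuller [11], and was used for a given double-integrator network in [12]. Non-identical controllers were used for string stability of a platoon in [13]. In those works the interconnection is known, whereas here one sequence must serve all graphs of all sizes. Our necessity proofs use conformal maps of a slit plane, as in the gain margin theory of [14].

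### Notations and Background

For $0\le\rho<1$, let $\mathbb C_\rho=\{s:\operatorname{Re}s\ge-\rho\}$ in continuous time and $\mathbb C_\rho=\{s:|s|\ge1-\rho\}$ in discrete time. A matrix is *stable* if it has no eigenvalue in $\mathbb C_0$. It is *at most weakly unstable* if it has none in the interior of $\mathbb C_0$. It is *neutrally stable* if, in addition, its eigenvalues on the boundary are semisimple.

We write $|\cdot|$ for the Euclidean and spectral norms. For a vector stacked over agents, $\|x\|=\max_i|x_i|$. A matrix $M$ indexed by agents acts as $M\otimes I$, and $\|M\|$ is its maximal absolute row sum. A matrix $E$ acting on one agent acts as $I\otimes E$. These two actions commute. We omit the Kronecker products, and write $s-A$ for $sI-A$.

A graph has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, then $j$ is a *neighbor* of $i$, and $i$ *listens to* $j$. The in-degree is $d_i=\sum_ja_{ij}$, and the Laplacian is $L=\operatorname{diag}(d_i)-[a_{ij}]$. Its principal submatrix on a node set $\mathcal I$ is $L_{\mathcal I}$.

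A *root* is a node that can be reached from every node by repeatedly passing to a neighbor. A directed spanning tree exists if and only if the set $\mathcal R$ of roots is nonempty. Roots listen only to roots, and $\ker L_{\mathcal R}$ is spanned by $\mathbf 1$.

## 2 Problem formulation

Consider the agents
$$x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n,\qquad i=1,\dots,N,\tag{1}$$
where $x^+$ means $\dot x(t)$ or $x(t+1)$. Agent $i$ measures $\zeta_i$. If it normalizes this measurement, then $a_{ij}$ denotes the weight after normalization.

**Definition 1.** Let $\kappa>1$ and $q\in\{2,3,\dots,\infty\}$. The set $\mathbb G^N_{\kappa,q}$ consists of the fixed directed graphs on $\{1,\dots,N\}$ with a directed spanning tree such that:

- every node has at most $q$ neighbors;
- every node $i$ that has a neighbor satisfies $1/\kappa\le d_i\le\kappa$;
- $a_{ij}\le\kappa a_{il}$ for any two neighbors $j,l$ of a node $i$.

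**Remark 1.** Each of the three conditions concerns a single row of $L$. They imply no spectral gap that is uniform in $N$. They hold if the nonzero weights lie in a known compact subinterval of $(0,\infty)$ and the number of neighbors is bounded. With $q=\infty$, they also hold on *every* directed topology with a spanning tree if each agent takes the plain average over its neighbors. A factor common to all weights can be absorbed in the protocols.

**Problem 1.** Given $(A,B,C)$, $\kappa$ and $q$, find a sequence of finite-dimensional LTI protocols
$$x_{i,c}^+=A_{c,i}x_{i,c}+B_{c,i}\zeta_i,\qquad u_i=F_{c,i}x_{i,c}+G_{c,i}\zeta_i,\qquad i=1,2,\dots,\tag{2}$$
such that $x_i(t)-x_j(t)\to0$ for all $i,j\le N$, for every $N$, every graph in $\mathbb G^N_{\kappa,q}$ and all initial conditions.

This differs from the problem in [1] in two respects: the protocol depends on $i$, and the weights obey local bounds.

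We attach two rates to a solution.

- The *network rate* $\rho(N)$ is the supremum of the $\rho\ge0$ such that $x_i-x_j=O(e^{-\rho t})$ for all $i,j$, all graphs in $\mathbb G^N_{\kappa,q}$ and all initial conditions.
- The *individual rate* $r_i$ is the supremum of the $\rho\ge0$ such that $x_i=O(e^{-\rho t})$ whenever agent $i$ listens, with any weight in $[1/\kappa,\kappa]$, to a single neighbor resting at the origin.

The implied constants may depend on the graph and the initial conditions. We put
$$\psi(N)=N\log\min(q,N).$$

## 3 Necessary conditions for solvability

Fix a solution of Problem 1 and define
$$K_i(s)=-F_{c,i}(s-A_{c,i})^{-1}B_{c,i}-G_{c,i},\qquad W_i=BK_iC.$$

In this section we use only *leader graphs*, in which node $N$, the leader, has no neighbors. Then $M=L_{\{1,\dots,N-1\}}$ is invertible. Start the leader and all protocols at zero. The leader stays at zero, and the transform of the other states is $\mathbf Y(s)x(0)$, multiplied by $s$ in discrete time. Here
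$$\mathbf Y=(s-A+\mathbf WM)^{-1},\qquad \mathbf W=\operatorname{diag}(W_i).\tag{3}$$
Thus $\mathbf Y$ has no poles in $\mathbb C_0$. It also has none at distance less than $\frac12\min(1,\rho(N))$ from $\mathbb C_0$.

**Theorem 1.** *Let $\kappa>1$ and $q\ge2$. If Problem 1 is solvable, then $(A,B)$ is stabilizable, $(C,A)$ is detectable and $A$ is at most weakly unstable. If moreover $A$ is not stable, then for every solution there is $c>0$ such that $\rho(N)\le e^{-c\psi(N)}$ for all large $N$.*

The usual decomposition along Laplacian eigenvalues is not available, and we have no bound on the protocols. The proof instead uses a fixed group of agents to probe all the others.

*Proof.* Let all agents listen to the leader with weight one. This shows that $Y_i=(s-A+W_i)^{-1}$ has no poles in $\mathbb C_0$. An uncontrollable or unobservable eigenvalue of $A$ is a pole of $Y_i$. Hence the agent is stabilizable and detectable.

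Now let $Av=\mu v$ with $v\ne0$ and $\mu\in\mathbb C_0$. Define
$$T_i=Y_iW_i=I-Y_i\,(s-A).$$
Each $T_i$ is strictly proper, and $T_i(\mu)v=v$.

*Step 1: an affine relation.* Put $U_a=T_1T_2\cdots T_a$. We claim that there are $m\ge3$ and rational functions $e_2,\dots,e_m$ with
$$\sum_{a=2}^m e_a=1,\qquad \sum_{a=2}^m e_aU_a=0.\tag{4}$$
Otherwise every linear relation among $U_2,U_3,\dots$ over $\mathbb R(s)$ has coefficient sum zero. Then $U_a\mapsto1$ extends to an $\mathbb R(s)$-linear functional. So one rational matrix $E$ satisfies $\operatorname{tr}(EU_a)=1$ for all $a\ge2$. This is impossible, because $U_a=O(|s|^{-a})$ at infinity.

Fix $e=(e_2,\dots,e_m)$. Choose $R_0\in(0,\frac12]$, $\omega\ge1$ and $C_1$ such that
$$1+|e(s)|\le C_1|s-\mu|^{-\omega}\qquad\text{for }0<|s-\mu|\le R_0.\tag{5}$$
These constants, and the constants $C_2,C_3,C_4,c_0,c_1$ below, do not depend on $N$.

Let $N$ be large. Let $\mathcal D$ be an open disc with center $\mu$ and radius $R\le R_0$ in which $\mathbf Y$ has no poles for any leader graph in $\mathbb G^N_{\kappa,q}$. We will bound $R$.

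The $T_i$ with $i<N$ are holomorphic in $\mathcal D$. Suppose that all followers have in-degree one, and write $M=I-P$ and $\mathbf T=\operatorname{diag}(T_i)$. Then
$$(I-\mathbf TP)^{-1}=\mathbf Y\,(s-A+\mathbf W)=\mathbf Y\,(s-A)+\bigl(I-\mathbf Y\,(s-A)\bigr)M^{-1}$$
is holomorphic in $\mathcal D$. Consequently, for every $s\in\mathcal D$, the system
$$x_i=T_i(s)\sum_ja_{ij}x_j\quad(i<N),\qquad x_N=0\tag{6}$$
has only the zero solution.

*Step 2: the graphs.* Let $J=[\frac1{1+\kappa},\frac\kappa{1+\kappa}]$ and $p=N-m-1$. Write $t_0=1$ and $t_j=m+j$ for $1\le j\le p+1$, so that $t_{p+1}$ is the leader. Connect the agents as follows.

- Agent 1 listens to agent 2 with weight $\tau\in J\cup\{0,1\}$, and to the leader with weight $1-\tau$.
- For $2\le a<m$, agent $a$ listens to $a+1$ with weight $\theta_a\in J$, and to $t_1$ with weight $1-\theta_a$.
- Agent $m$ listens to $t_1$ with weight one. We put $\theta_m=0$.
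- For $1\le j\le p$, let $q_j=\min(j+1,q)$. Agent $t_j$ listens to $t_{j+1}$ and to $t_0,\dots,t_{q_j-2}$, each with weight $1/q_j$.

All these graphs belong to $\mathbb G^N_{\kappa,q}$.

Taking $\tau=0$ in (6) shows that the equations of $t_1,\dots,t_p$ have a unique solution for given $x_1$. Write $x_{t_1}=\Theta(s)x_1$. The matrix $\Theta$ is holomorphic in $\mathcal D$ and does not depend on $\tau$ or $\theta$. The remaining equations reduce to $x_1=\tau Z_c(s)x_1$, where
$$Z_c=\sum_{a=2}^mc_aU_a\Theta,\qquad c_a=\theta_2\cdots\theta_{a-1}(1-\theta_a).$$
As $\theta$ varies, $c$ ranges over a compact set $\mathcal C$ of probability vectors. This set has nonempty interior in the real hyperplane $\sum c_a=1$, since $\theta_a=(c_{a+1}+\dots+c_m)/(c_a+\dots+c_m)$. Taking $\tau\in J\cup\{1\}$ gives
$$Z_c(s)\text{ has no eigenvalue in }\{1\}\cup[1+\kappa^{-1},1+\kappa]\qquad(c\in\mathcal C,\ s\in\mathcal D).\tag{7}$$

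Define $\phi_0=0$ and $\phi_1=\sigma$, and continue by
$$\phi_{j+1}=q_j\phi_j-\sum_{l=0}^{q_j-2}\phi_l.$$
For $\sigma>0$, induction gives $\phi_{j+1}\ge\max(2,q_j-1)\phi_j$. Indeed, the sum vanishes if $q_j=2$, and is at most $\phi_j$ in any case. We can therefore choose $\sigma>0$ so that $\phi_{p+1}=1$, and then
$$\sigma\le\prod_{j=1}^pq_j^{-1/2}\le e^{-c_1\psi(N)},\qquad c_1>0.\tag{8}$$
At $s=\mu$ and $x_1=v$, the equations of $t_1,\dots,t_p$ are solved by $x_{t_j}=(1-\phi_j)v$. Hence $Z_c(\mu)v=(1-\sigma)v$.

*Step 3: an eigenvalue stays close to one.* Let $\Phi$ map the Riemann sphere slit along $[1+\kappa^{-1},1+\kappa]$ conformally onto the unit disc, with $\Phi(1)=0$. By (7), the function $g(s)=\det\Phi(Z_c(s))$ is holomorphic in $\mathcal D$ and satisfies $0<|g|<1$. Also $|g(\mu)|\le|\Phi(1-\sigma)|\le C_2\sigma$.

Fix $s$ with $|s-\mu|=R/2$. Harnack's inequality for $-\log|g|$ gives $|g(s)|\le(C_2\sigma)^{1/3}$. So $|\Phi|\le(C_2\sigma)^{1/(3n)}$ at some eigenvalue of $Z_c(s)$. Let $z$ be the reciprocal of that eigenvalue. For large $N$ and every $c\in\mathcal C$, we have thus found $z$ with
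$$\det(I-zZ_c(s))=0,\qquad|z-1|\le C_3\sigma^{1/(3n)}.\tag{9}$$

*Step 4: conclusion.* For this $s$, consider the polynomial
$$\Delta(c)=\det\Bigl(I-\sum_ac_aU_a(s)\Theta(s)\Bigr)$$
on the complex hyperplane $\sum c_a=1$. It has degree at most $n$. It is nonzero, because $\Delta(e(s))=1$ by (4).

The maximum modulus over $\mathcal C$ is a norm on the polynomials of degree at most $n$ on this hyperplane. By equivalence of norms, it controls their gradients on a neighborhood of $\mathcal C$. So there is $c_0>0$, depending only on $\mathcal C$ and $n$, with the following property: if $c\in\mathcal C$ maximizes $|\Delta|$, then $\Delta$ has no zero within distance $c_0$ of $c$.

Take such a $c$, and take $z$ from (9). By (4),
$$\Delta\bigl(zc+(1-z)e(s)\bigr)=\det(I-zZ_c(s))=0.$$
Hence $c_0\le|1-z|\,|e(s)-c|$. With (5), (8) and (9), this yields
$$R^\omega\le C_4\,e^{-c_1\psi(N)/(3n)}.\tag{10}$$

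If $\mu$ were in the interior of $\mathbb C_0$, one fixed $R>0$ would be admissible for all $N$, contradicting (10). So $A$ is at most weakly unstable. If $\mu$ is on the boundary and $\rho(N)>0$, we take $R=\min(R_0,\rho(N)/2)$ and obtain the bound on $\rho(N)$. ∎

The next theorem shows that both departures from the setting of [1] are needed. It also shows that scale fragility of integrator chains on directed graphs persists for arbitrary non-identical dynamic protocols, unless they become arbitrarily slow.

**Theorem 2.** *Let the agent have a single input, and suppose that $A$ is not neutrally stable.*

1. *For any $\kappa>1$ and $q\ge2$, every solution of Problem 1 satisfies $r_i\to0$. Moreover, there is $c>0$ such that $r_i\le e^{-ci}$ for infinitely many $i$.*
2. *No sequence (2) solves Problem 1 for all $\kappa$ simultaneously.*

*Proof.* Suppose that a solution exists. By Theorem 1, $A$ has a multiple eigenvalue $\mu$ on the boundary of $\mathbb C_0$. By stabilizability, $g=(s-A)^{-1}B$ has a pole of order at least two there. Use the local coordinate $w=s-\mu$ in continuous time and $w=\log(s/\mu)$ in discrete time. Near $\mu$, the interior of $\mathbb C_0$ corresponds to $\operatorname{Re}w>0$.

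*Step 1: scalar equations.* Put $h_i=K_iCg$. For $d\in[1/\kappa,\kappa]$,
$$(s-A+dW_i)^{-1}B=\frac{g}{1+dh_i}.$$
Thus $f_i=1/h_i$ is a nonzero rational function that vanishes to order at least two at $\mu$. Multiplying by $s-A$ shows that $f_i$ omits the interval $[-\kappa,-1/\kappa]$ on the disc $|s-\mu|<\frac12\min(1,r_i)$.

Map the complement of this interval conformally onto the unit disc, fixing zero. When $r_i>0$, the Schwarz lemma gives
$$|f_i|\le|w|/R_i\quad\text{for }|w|\le R_i,\qquad R_i=c_0\min(1,r_i),\tag{11}$$
where $c_0>0$ does not depend on $i$.

For any leader graph, $(s-A)\mathbf YB=B\,(I+\operatorname{diag}(h_i)M)^{-1}$, and
$$(I+\operatorname{diag}(h_i)M)^{-1}=I-(M+\operatorname{diag}(f_i))^{-1}M.$$
So $(M+\operatorname{diag}(f_i))^{-1}$ has no poles in $\mathbb C_0$.

Below we connect finitely many chosen agents. A larger label serves as leader. All unused agents listen only to the leader, and so form a separate block of $M$. At a point of $\mathbb C_0$ where the chosen $f_i$ are finite, the equations
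$$(d_i+f_i)\xi_i=\sum_ja_{ij}\xi_j,\qquad \xi_{\rm leader}=0\tag{12}$$
for the chosen agents therefore have only the zero solution.

*Step 2: weakly driven clusters.* Suppose that assertion 1 fails. Then there are distinct labels $i_1,i_2,\dots$ with $R_{i_j}=e^{-o(j)}$. Reserve one of them, denoted $*$, and split the others into three sequences according to $j$ modulo 3.

Consider one of these sequences. Delete an initial segment so that its first function has the least vanishing order $k\ge2$ in the sequence. Renumber it as $0,1,2,\dots$. By (11), the function $V_j=\prod_{l=1}^j(1+f_l)^{-1}$ is holomorphic and bounded by 2 for
$$|w|\le\tilde R_j:=\frac1{2j}\min_{l\le j}R_l=e^{-o(j)}.$$
Cauchy's estimates give, with an absolute implied constant,
$$1-V_j=\beta_jw^k+O\bigl((|w|/\tilde R_j)^{k+1}\bigr)\quad\text{for }|w|\le\tilde R_j/2,\qquad|\beta_j|\le3\tilde R_j^{-k}.\tag{13}$$
Write $f_0=\beta_0w^k+\cdots$, where $\beta_0\neq0$. Choose $d\in[1/\kappa,\kappa]$ such that
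$$\beta:=\beta_0/d+\sum_{j\ge1}2^{-j}\beta_j\ne0.$$
The series converges by (13).

Form a cluster from the agents $0,\dots,p$. Agent 0 listens to agent 1 with weight $d$. For $1\le j\le p$, agent $j$ listens to agent $j+1$ with weight $\theta_j\in J$, and to agent 0 with weight $1-\theta_j$. Here $J$ is as in the previous proof, and $p+1$ stands for an external input node.

Put $\sigma=\theta_1\cdots\theta_p$ and $\pi_j=\theta_1\cdots\theta_{j-1}(1-\theta_j)$. Elimination in (12) gives
$$\Bigl(1+\frac\varphi\sigma\Bigr)\xi_0=V_p\,\xi_{\rm in},\qquad\varphi=\frac{f_0}d+\sum_{j=1}^p\pi_j(1-V_j).\tag{14}$$

Fix $l_0$ with $(2/(1+\kappa))^{l_0}\le\frac12$. Every sufficiently small $\sigma$ can be obtained with $p=\lfloor\log_2(1/\sigma)\rfloor$ and with $\theta_j=\frac12$ except for the last $l_0$ indices. Then $\pi_j=2^{-j}$ for $j\le p-l_0$, and $\pi_j\le2^{l_0-j}$ for all $j\le p$.

Choose $\sigma=|\beta|\varepsilon^k$ and substitute $w=\varepsilon z$. Since $p=O(\log(1/\varepsilon))$, we have $\varepsilon/\tilde R_p\to0$ as $\varepsilon\to0$. By (13) and dominated convergence,
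$$\varphi/\sigma\to\omega z^k,\qquad V_p\to1,\qquad\text{where }\omega=\beta/|\beta|,\tag{15}$$
locally uniformly in $z$.

*Step 3: a ring of three clusters.* Use agent 0 of cluster 1 as the input of cluster 2, and agent 0 of cluster 2 as the input of cluster 3. The input of cluster 1 is agent $*$. This agent listens to agent 0 of cluster 3 with weight $\tau\in\{0,\frac12\}$, and to the leader with weight $1-\tau$. The resulting graph belongs to $\mathbb G^N_{\kappa,2}$.

By (14) and (15), the determinant of the resulting three equations converges locally uniformly to
$$\prod_{a=1}^3(1+\omega_az^{k_a})-\tau.\tag{16}$$
If one of the factors has a zero with $\operatorname{Re}z>0$, take $\tau=0$. Otherwise $k_a=2$ and $\omega_a=1$ for all $a$. In that case take $\tau=\frac12$. Then (16) vanishes when $z^2=-1+2^{-1/3}e^{2\pi\mathrm i/3}$, and one such $z$ has positive real part.

In both cases, Hurwitz's theorem shows that for small $\varepsilon$ the system (12) has a nonzero solution at an interior point of $\mathbb C_0$. This contradiction proves assertion 1.

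For assertion 2, replace each cluster by a single agent that listens to its input with weight $\sigma=|\beta_0|\varepsilon^k$. This is allowed when $\kappa$ is large. Then (14) and (15) hold with $\varphi=f_0$, $\beta=\beta_0$ and $V_p=1$. Step 3 applies unchanged. ∎

## 4 Scale-free non-collaborative protocol design

We treat continuous and discrete time together.

**Assumption 1.** The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and $A$ is at most weakly unstable.

**Remark 2.** These are exactly the necessary conditions of Theorem 1.

The labels will be divided into generations, each using a much lower gain than the previous one. A new generation then sees the older agents as a static Schur complement of $L$ plus a stable perturbation.

### Step I: A family of low-gain protocols

Choose $H$ such that $A-HC$ is stable. For $\varepsilon>0$, let $P_\varepsilon$ be the positive definite solution of the Riccati equation below, and let $F^\varepsilon$ be the associated gain. In continuous time,
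$$A^{T}P+PA-PBB^TP+\varepsilon I=0,\qquad F^\varepsilon=B^TP_\varepsilon.$$
In discrete time,
$$P=A^TPA-A^TPB(I+B^TPB)^{-1}B^TPA+\varepsilon I,\qquad F^\varepsilon=(I+B^TP_\varepsilon B)^{-1}B^TP_\varepsilon A.$$

We use two standard facts.

- Under Assumption 1, $A-BF^\varepsilon$ is stable and $P_\varepsilon\to0$ as $\varepsilon\to0$ [10].
- Let $V=I-F^\varepsilon(s-A+BF^\varepsilon)^{-1}B$. The return difference identity [15] gives $V^*V\le I$ on the imaginary axis in continuous time. In discrete time it gives $V^*V\le I+B^TP_\varepsilon B$ on the unit circle.

By the maximum principle, $\sup_{\mathbb C_0}|V|\le1+o(1)$ as $\varepsilon\to0$.

Put $\Omega_\delta=\{\lambda:\operatorname{Re}\lambda\ge\delta,\ |\lambda|\le3\kappa\}$.

**Lemma 1.** *Under Assumption 1, there are $\delta_0\in(0,1)$ and $\nu\ge1$ with the following property. For each $\delta\in(0,\delta_0]$ there is a gain $F_\delta=\delta^{-1}F^{\varepsilon(\delta)}$ such that, for all $s\in\mathbb C_{\delta^\nu}$ and $\lambda\in\Omega_\delta$, the inverses in*
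$$W=BF_\delta(s-A+HC)^{-1}HC,\qquad Y=(s-A+\lambda W)^{-1}$$
*exist, and*
$$|Y|\le\delta^{-\nu},\qquad|W|\le\delta,\qquad|W-\lambda WYW|\le\delta.\tag{17}$$

*Proof.* Fix $\delta\in(0,1)$, and first let $s\in\mathbb C_0$. Write
$$F=F^\varepsilon,\qquad z=\lambda/\delta,\qquad R_o=(s-A+HC)^{-1},\qquad R_f=(s-A+BF)^{-1}.$$
Since $R_oHC=I-R_o(s-A)$, we have
$$s-A+\lambda W=R_f^{-1}+B\bigl[(z-1)F-zFR_o(s-A)\bigr].$$
Now $FR_fB=I-V$ and $(s-A)R_fB=BV$. So this matrix is invertible if and only if
$$D=z\Bigl[I-\frac{z-1}zV-FR_oBV\Bigr]$$
is invertible, and in that case $YB=R_fBD^{-1}$.

The number $z$ lies in a compact subset of $\{\operatorname{Re}z\ge1\}$, on which $|(z-1)/z|$ has a maximum below one. Moreover, $|V|\le1+o(1)$ and $FR_oB\to0$ uniformly on $\mathbb C_0$. Thus $D^{-1}$ exists and is uniformly bounded for small $\varepsilon$. It follows that both $W$ and
$$W-\lambda WYW=(s-A)YW=\delta^{-1}BVD^{-1}FR_oHC$$
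tend to zero uniformly on $\mathbb C_0\times\Omega_\delta$.

Fix $\varepsilon$ so that both have norm below $\delta/2$. The matrices $W$ and $Y$ tend to zero as $|s|\to\infty$, uniformly in $\lambda$. By compactness, there is $\rho\in(0,1)$ such that on $\mathbb C_\rho\times\Omega_\delta$ the inverses exist, $|Y|\le1/\rho$, and the last two bounds in (17) hold. These properties persist when $\rho$ decreases.

Let $\rho^*(\delta)>0$ be the supremum of the $\rho$ obtainable with some $\varepsilon$. The matrix $P_\varepsilon$ is a semialgebraic function of $\varepsilon$. So $\rho^*$ is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [16, §2.6]. Applying this to $1/\rho^*(1/t)$ gives $\rho^*(\delta)>\delta^\nu$ for some $\nu\ge1$ and all small $\delta$. ∎

### Step II: Bounds on small parts of an unknown graph

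The bounds in this step depend on the size $h$ of a node set, and not on $N$. Consider any graph in $\mathbb G^N_{\kappa,q}$. Call a node set *grounded* if it omits at least one root. Put
$$b(h)=\kappa h\,\bigl(\kappa\min(q,h)\bigr)^h.$$

**Lemma 2.** *If $\mathcal I$ is grounded and has at most $h$ nodes, then $L_{\mathcal I}^{-1}$ exists, is entrywise nonnegative, and satisfies $\|L_{\mathcal I}^{-1}\|\le b(h)$.*

*Proof.* Consider the random walk with transition probabilities $a_{ij}/d_i$. Each $i\in\mathcal I$ has a neighbor that is outside $\mathcal I$ or closer to its complement. At most $\min(q,h)-1$ of its neighbors are not of this kind. By the bound on weight ratios, the walk takes such a step with probability at least $1/(\kappa\min(q,h))$.

After at most $h$ such steps in a row, the walk has left $\mathcal I$. Its expected exit time is therefore at most $h(\kappa\min(q,h))^h$.

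Let $P$ be the transition matrix restricted to $\mathcal I$. The expected exit times are the row sums of $\sum_{l\ge0}P^l$. The claim follows from $L_{\mathcal I}^{-1}=\sum_{l\ge0}P^l\operatorname{diag}(d_i^{-1})$. ∎

Now let $\mathcal I$ have at most $h$ nodes, and let it be either grounded or equal to $\mathcal R$. Partition it into $\mathcal I_1$ and a nonempty set $\mathcal I_2$, and partition $M=L_{\mathcal I}$ accordingly. The set $\mathcal I_1$ is grounded, so we may define
$$X=-M_{11}^{-1}M_{12},\qquad S=M_{22}+M_{21}X.$$
Terms involving $\mathcal I_1$ are omitted if it is empty.

**Lemma 3.** *Let $b=b(h)$ and $\eta=1/(80\kappa b^2)$.*

1. *We have $\|X\|\le1$. The projection $\Pi$ onto $\ker S$ along $\operatorname{im}S$ exists, and $\|\Pi\|\le1$.*
2. *Let $Q=I-\Pi$. The nonzero eigenvalues of $S$ lie in the interior of $\Omega_\eta$, and $\|(\lambda-S)^{-1}Q\|\le2/\eta$ on $\partial\Omega_\eta$.*
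3. *If $\mathcal I=\mathcal R$, then $X\mathbf 1=\mathbf 1$ and $Q\mathbf 1=0$.*

*Proof.* Lemma 2 and $M\mathbf 1\ge0$ give $X\ge0$ and $X\mathbf 1\le\mathbf 1$. Since $M_{21}\le0$, we get $S\le M_{22}$ entrywise and $S\mathbf 1\ge0$. Hence $I-S/\kappa$ is substochastic. The Cesàro means of its powers converge to $\Pi$, which proves assertion 1. Assertion 3 follows from $L_{\mathcal R}\mathbf 1=0$.

We next show that
$$\|Qx\|\le2b\|Sx\|\quad\text{for all }x.\tag{18}$$
If $\mathcal I$ is grounded, then $S^{-1}$ is a block of $M^{-1}$, and Lemma 2 applies. If $\mathcal I=\mathcal R$, choose $r\in\mathcal I_2$ and delete row and column $r$ from $S$. The inverse of the remaining matrix is a block of $L_{\mathcal R\setminus\{r\}}^{-1}$. Therefore $\|x-x_r\mathbf 1\|\le b\|Sx\|$. Since $Q\mathbf 1=0$ and $\|Q\|\le2$, this gives (18).

Let $x\in\operatorname{im}Q$, and let $\lambda$ lie outside the interior of $\Omega_\eta$. For assertion 2, it suffices to prove $\|(\lambda-S)x\|\ge\eta\|x\|$.

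For $|\lambda|\le1/(4b)$, this follows from (18). In the other cases we use
$$\|(\lambda-S)x\|\ge(|\lambda-\kappa|-\kappa)\|x\|.$$
This settles the case $|\lambda|\ge3\kappa$. In the remaining case $\operatorname{Re}\lambda\le\eta$ and $|\lambda|^2\ge1/(16b^2)=5\kappa\eta$. Then $|\lambda-\kappa|^2\ge\kappa^2+3\kappa\eta\ge(\kappa+\eta)^2$, as required. ∎

For an $n\times n$ matrix function $\phi$ that is holomorphic near $\Omega_\eta$, define
$$\phi[S]=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_\eta}(\lambda-S)^{-1}Q\otimes\phi(\lambda)\,d\lambda.$$
This is the holomorphic functional calculus on $\operatorname{im}S$, extended by zero on $\ker S$. The contour has length at most $6\pi\kappa$, so
$$\|\phi[S]\|\le\Gamma\max_{\Omega_\eta}|\phi|,\qquad\Gamma=6\kappa/\eta=480\kappa^2b^2.\tag{19}$$

### Step III: The protocol

> **Protocol.** Choose any integers $0=N_0<N_1<N_2<\cdots$. With $\delta_0$ and $\nu$ from Lemma 1, define
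> $$\delta_k=\frac{\delta_{k-1}^{\,2\nu+2}}{2000\,\kappa^3\,b(N_k)^3},\qquad k\ge1.\tag{20}$$
> An agent with label $N_{k-1}<i\le N_k$ belongs to generation $k$ and uses
> $$\chi_i^+=(A-HC)\chi_i+H\zeta_i,\qquad u_i=-F_{\delta_k}\chi_i.\tag{21}$$

All these protocols are stable and have order $n$. They differ only in their gains.

**Theorem 3.** *Let Assumption 1 hold, and let $\kappa>1$ and $2\le q\le\infty$. Then the protocols (21) solve Problem 1. For $N\le N_k$ and every graph in $\mathbb G^N_{\kappa,q}$, the signals $x_i-x_j$, $\chi_i$ and $u_i$ are $O(e^{-\delta_k^\nu t})$.*

*If $N_k=\beta^k$ for $k\ge1$, with an integer $\beta\ge4\nu+4$, then there is a constant $C_0$ such that*
$$\rho(N)\ge e^{-C_0\psi(N)}\quad(N\ge2),\qquad r_i\ge e^{-C_0\psi(i+1)}\quad(i\ge1).$$

*Proof.* Let $W_i$ be the matrix $W$ of Lemma 1 for agent $i$. Put $\gamma_k=\delta_k^{-2\nu-2}$. For a node set $\mathcal I$, consider the equations
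$$(s-A)x+\operatorname{diag}(W_i(s))\,z=f,\qquad z=L_{\mathcal I}x.\tag{22}$$

*Claim.* Let $\mathcal I\subset\{1,\dots,N_k\}$ and $s\in\mathbb C_{\delta_k^\nu}$. Then every solution of (22) has the following properties.

- (a) If $\mathcal I$ is grounded, then $\|z\|\le\gamma_k\|f\|$.
- (b) If $\mathcal I=\mathcal R$ and $f=\mathbf 1\otimes\xi$ for some $\xi$, then $z=0$.

We prove the claim by induction on $k$. The case $k=0$ is vacuous. Let $\mathcal I_2$ consist of the nodes of $\mathcal I$ in generation $k$, and let $\mathcal I_1$ consist of the older ones. If $\mathcal I_2$ is empty, the induction hypothesis applies directly.

Otherwise use Lemma 3 with $h=N_k$. Write $\delta=\delta_k$, and let $W$ and $Y$ be the matrices of Lemma 1 for generation $k$. By (20),
$$\delta\le\eta,\qquad4\kappa b\,\Gamma\,\gamma_{k-1}\,\delta\le1.\tag{23}$$
In particular, $\Omega_\eta\subset\Omega_\delta$. Then (17) and (19) give
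$$\|(\lambda Y)[S]\|\le3\kappa\Gamma\delta^{-\nu}\le\delta^{-\nu-1}.\tag{24}$$

Put $\tilde x_1=x_1-Xx_2$ and $v=M_{21}\tilde x_1$. Then
$$z_1=M_{11}\tilde x_1,\qquad z_2=Sx_2+v,\qquad\|v\|\le\kappa b\|z_1\|,$$
and (22) becomes
$$(s-A)\tilde x_1+\operatorname{diag}(W_i)_{i\in\mathcal I_1}z_1=f_1-Xf_2+XWz_2,\tag{25}$$
$$(s-A+SW)x_2=f_2-Wv.\tag{26}$$
Apply $(\lambda Y)[S]$ to (26). This gives $Sx_2=(\lambda Y)[S](f_2-Wv)$, and hence
$$Wz_2=W(\lambda Y)[S]f_2+(W-\lambda WYW)[S]\,v+\Pi Wv.\tag{27}$$

Define
$$E=\max\bigl\{\|f_1-Xf_2\|,\ \|(\lambda Y)[S]f_2\|\bigr\}.$$
By (17), (19) and (27), we have $\|Wz_2\|\le E+2\Gamma\delta\|v\|$. Apply part (a) of the induction hypothesis to (25), and use (23):
$$\|z_1\|\le\gamma_{k-1}\bigl(2E+2\Gamma\delta\kappa b\|z_1\|\bigr)\le2\gamma_{k-1}E+\tfrac12\|z_1\|.$$
Thus $\|z_1\|\le4\gamma_{k-1}E\le E/\delta$ and $\|v\|\le E/(\Gamma\delta)$. By (24),
$$\|z_2\|\le E+(1+\delta^{-\nu})\|v\|\le\delta^{-\nu-1}E.$$
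Altogether, $\|z\|\le\delta^{-\nu-1}E$.

In case (a), inequality (24) and $\|X\|\le1$ give $E\le\delta^{-\nu-1}\|f\|$. In case (b), assertion 3 of Lemma 3 gives $E=0$. This proves the claim.

*Synchronization.* Let $N\le N_k$. The subspace $\mathcal S=\{(x,\chi):x_1=\dots=x_N,\ \chi=0\}$ is invariant under the closed-loop matrix. Suppose that the induced map on the quotient by $\mathcal S$ has an eigenvalue $s\in\mathbb C_{\delta_k^\nu}$, with an eigenvector represented by $(x,\chi)\notin\mathcal S$. With $z=Lx$, we then have, for some $\xi$,
$$\chi_i=(s-A+HC)^{-1}HCz_i,\qquad(s-A)x+\operatorname{diag}(W_i)z=\mathbf 1\otimes\xi.$$

Roots listen only to roots, so (b) gives $z_{\mathcal R}=0$. Hence all roots have the same state $x_*$, and $(s-A)x_*=\xi$. Subtracting $\mathbf 1\otimes x_*$ from $x$, we may assume that $x_{\mathcal R}=0$ and $\xi=0$.

The remaining nodes form a grounded set. Part (a) gives $z=0$ on this set, and Lemma 2 then gives $x=0$. Thus $\chi=0$ as well, a contradiction. The quotient map therefore has no eigenvalue in $\mathbb C_{\delta_k^\nu}$, which proves the first assertion.

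*Rates.* For $h\ge2$ we have $\log b(h)=O(\psi(h))$. With $N_k=\beta^k$, we have $\psi(N_j)\le\beta^{j-k}\psi(N_k)$ for $1\le j\le k$. Since $\beta\ge2(2\nu+2)$, recursion (20) yields
$$\log\frac1{\delta_k}\le(2\nu+2)^k\log\frac1{\delta_0}+O\Bigl(\sum_{j=1}^k(2\nu+2)^{k-j}\psi(N_j)\Bigr)=O(\psi(N_k)).$$
For $N\ge2$, the least $k$ with $N\le N_k$ satisfies $N_k\le\beta N$. Also $\psi(\beta N)=O(\psi(N))$. This proves the bound on $\rho(N)$. Finally, the graphs in which all agents listen only to node $i+1$ show that $r_i\ge\rho(i+1)$. ∎

**Remark 3.** The choice $N_k=\beta^k$ uses $O(\log N)$ different gains among the first $N$ agents. Since the $N_k$ are arbitrary, this number can be made to grow as slowly as desired, at the expense of the rate guarantee. Labels need not be consecutive: the proof uses only that at most $N_k$ agents belong to the first $k$ generations.

**Remark 4.** The exponential scale comes from directed graphs. Suppose that the graphs are known to be undirected, with nonzero weights at least $1/\kappa$ and degrees at most $\kappa$. Each entry in row $i$ of $L_{\mathcal I}^{-1}$ is then at most the effective resistance from $i$ to the complement of $\mathcal I$, which is at most $\kappa h$. So Lemma 2 holds with $b(h)=\kappa h^2$. Using this $b$ and $N_k=2^{\beta^k}$ in (20), the same proof gives a rate of at least $N^{-C_0}$ on these graphs.

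## 5 Example

The following small example shows the effect of lowering the gain of a new agent. Consider double integrators with $C=I$ and the static protocols $u_i=-(\alpha_i\ \ 1)\,\zeta_i$, where $\alpha_i>0$. Two agents with $\alpha_1=\alpha_2=8$ synchronize on every two-node graph with a spanning tree.

Add a third agent and form a directed ring with unit weights. Put $e_1=\sum_i\alpha_i$ and $e_2=\sum_{i<j}\alpha_i\alpha_j$. The characteristic polynomial is
$$\prod_{i=1}^3(s^2+s+\alpha_i)-\prod_{i=1}^3(s+\alpha_i)=s^2\bigl(s^4+3s^3+(3+e_1)s^2+2e_1s+e_2\bigr).$$
By the Routh–Hurwitz criterion, the ring synchronizes exactly when $2e_1^2+18e_1>9e_2$.

If the new agent also uses $\alpha_3=8$, the condition fails, since $1584<1728$. With $\alpha_3=1$ it holds, since $884>720$, and the first two agents are left unchanged. The protocols (21) provide such a choice for every later agent and all admissible graphs at once.

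## 6 Conclusion

With distinct labels and local bounds on the weights, scale-free non-collaborative LTI synchronization is possible exactly for stabilizable, detectable and at most weakly unstable agents. No exchange of protocol states, adaptation or time-varying gain is required.

For agents that are not stable, the design has $\log(1/\rho(N))$ of order $N\log\min(q,N)$, and no LTI solution achieves a smaller order. For single-input agents that are not neutrally stable, the slowing of later agents is unavoidable. These results concern fixed graphs and asymptotic rates. They give no bound on transients that is uniform in $N$.

## References

[1] Z. Liu, A. Saberi, A. A. Stoorvogel. Scale-free non-collaborative linear protocol design for a class of homogeneous multi-agent systems. arXiv:2306.01582, 2023.

[2] J. H. Seo, H. Shim, J. Back. Consensus of high-order linear systems using dynamic output feedback compensator: low gain approach. *Automatica* 45, 2009.

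[3] A. A. Stoorvogel, A. Saberi, M. Zhang. Solvability conditions and design for state synchronization of multi-agent systems. *Automatica* 84, 2017.

[4] A. A. Stoorvogel, A. Saberi, M. Zhang, Z. Liu. Solvability conditions and design for synchronization of discrete-time multiagent systems. *Int. J. Robust Nonlinear Control* 28, 2018.

[5] Z. Liu, A. Saberi, A. A. Stoorvogel, D. Nojavanzadeh. Scale-free $H_2$ almost state synchronization for homogeneous networks of non-introspective agents. arXiv:2006.01890, 2020.

[6] D. Nojavanzadeh, Z. Liu, A. Saberi, A. A. Stoorvogel. Scale-free collaborative protocol design for synchronization of homogeneous and heterogeneous discrete-time multi-agent systems. arXiv:2004.09498, 2020.

[7] J. Hansson, E. Tegling. Compositional design for time-varying and nonlinear coordination. arXiv:2504.07226, 2025.

[8] A. A. Stoorvogel, A. Saberi, D. Nojavanzadeh. Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

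[9] E. Tegling, B. Bamieh, H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica* 153, 2023. arXiv:2203.11708.

[10] A. Saberi, A. A. Stoorvogel, P. Sannuti. *Internal and External Stabilization of Linear Systems with Constraints*. Birkhäuser, 2012.

[11] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.

[12] Y. Wan, S. Roy, A. Saberi, A. A. Stoorvogel. The design of multi-lead-compensators for stabilization and pole placement in double-integrator networks. *IEEE Trans. Automat. Control* 55, 2010.

[13] M. E. Khatir, E. J. Davison. Decentralized control of a large platoon of vehicles using non-identical controllers. *Proc. American Control Conference*, 2004.

[14] P. P. Khargonekar, A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control* 30, 1985.

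[15] B. D. O. Anderson, J. B. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[16] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
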